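# On the smallest possible error in dimension estimation under polynomial volume

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample of size $n$ is drawn on a compact set $S\subset[0,1]^d$ whose volume function is a polynomial on a given interval $[0,R]$. The Minkowski dimension of $S$ is then an integer, and it is known to be eventually recoverable with probability one. We ask how small the probability of a wrong answer can be. Balls of radius $r\le1$ centred on $S$ are assumed to have mass $r^{\dim(S)}$, within a factor $K$. For $R$ small enough and $K$ large enough, we determine the minimax error probability up to a factor exponential in $n$. For deciding whether $\dim(S)\le m$, it is $n^{-n/m}$ whenever $d\ge3$ and $1\le m<d$. In the plane, for $m=1$, it is $n^{-4n/3}$. The lower bounds rest on constructions of rough sets of every dimension $m$ whose volume function is exactly polynomial.

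## 1. Introduction

Suppose that $X_1,\dots,X_n$ are independent observations from a distribution $P$ with unknown compact support $S\subset\mathbb R^d$, $d\ge2$. Let $V(r)$ be the volume of the set of points within distance $r$ of $S$. Cholaquidis, Cuevas and Pateiro-López (2024, Th. 2) studied the case in which $V$ is a polynomial on an interval $[0,R]$. They showed that the Minkowski dimension $\dim(S)$ is then an integer. Their volume-based estimator approaches it at rate $1/\log n$ under a standardness condition, and a rounded estimator is eventually exact almost surely.

We determine how far this can be improved. Since the target is an integer, performance is measured by the probability of error.

*The result*

We consider supports in $[0,1]^d$ with polynomial volume on $[0,R]$, where $R\le 1$, and distributions satisfying
$$K^{-1}r^{\dim(S)}\le P(B(x,r))\le Kr^{\dim(S)},\qquad x\in S,\ 0<r\le1.\tag{1}$$
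For $1\le m<d$, let $\mathcal R_{n,m}$ be the minimax probability of error in deciding whether $\dim(S)\le m$. The choice $m=d-1$ is the Manifold Hypothesis. We prove that, if $R\le R_0(d)$ and $K\ge K_0(d)$, then
$$(c\,\xi_{n,m})^n\le\mathcal R_{n,m}\le(C\,\xi_{n,m})^n,\qquad
\xi_{n,m}=\begin{cases}n^{-4/3},&d=2,\\ n^{-1/m},&d\ge3,\end{cases}\tag{2}$$
with $c,C>0$ independent of $n$. The minimax error $\mathcal R_n$ for estimating $\dim(S)$ itself obeys (2) with $m=d-1$. Under (1), the Hausdorff, correlation and pointwise dimensions all equal $\dim(S)$, so (2) applies to each of them.

The plane is exceptional because two components of a planar set cannot have neighbourhoods that first touch at a radius where $V$ is smooth. This forces some smoothness on curves with polynomial volume. In space, the singularity produced by such a contact can be offset, even by a one-dimensional set.

*Related work*

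The closest statistical result is due to Kim, Rinaldo and Wasserman (2019). For manifolds with reach bounded below, they place the minimax error of dimension estimation between $c^nn^{-2n}$ and $C^nn^{-n/(d-1)}$. Positive reach implies polynomial volume (Federer, 1959). By (2), an upper bound of their order holds under the weaker assumption, and it is optimal there exactly when $d\ge3$. Our lower bounds do not concern the smaller class of manifolds. We borrow two ideas from their paper: testing by means of a path through the sample, and applying Le Cam's method to cell-by-cell perturbations.

On the geometric side, Heveling, Hug and Last (2004) showed that polynomial volume at *all* radii implies convexity in the plane, but not in higher dimensions. The length of the interval of polynomiality is studied by Cholaquidis, Cuevas and Moreno (2024). Rataj and Winter (2025) use gaps of given lengths to prescribe the points where $V$ is not differentiable.

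Cholaquidis (2026) prescribes the volume function of a planar domain near zero, in the class $C^{2,1}$, by shaping one corner. The corner term involved goes back to Sz.-Nagy (1959). Our Lemma 2 uses the same mechanism, on a given interval and with a second derivative that may be unbounded and discontinuous.

Section 2 fixes the notation, and Section 3 defines two estimators. The upper and lower bounds in (2) are proved in Sections 4 and 5. Section 6 gives some conclusions. One volume computation is postponed to Section 7.

## 2. The model and some geometric tools

*Basic notation*

We write $\mu$ for Lebesgue measure, $\mathcal H^m$ for Hausdorff measure and $\omega_d$ for the volume of the unit ball. For a compact set $U$, let $B(U,r)$ be its closed $r$-neighbourhood and $V_U(r)=\mu(B(U,r))$. For $r>0$, this is continuous in $r$, and in $U$ for the Hausdorff distance. The volume function of the sample is $V_n$.

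Let $\mathcal P$ be the class of distributions satisfying (1) whose support $S\subset[0,1]^d$ has $V_S(r)=\sum_{j=0}^d\theta_jr^j$ on $[0,R]$. Then
$$\mathcal R_{n,m}=\inf_{\hat t}\sup_{P\in\mathcal P}P^n\big(\hat t\ne\mathbb I_{\{\dim(S)>m\}}\big),\qquad \mathcal R_n=\inf_{\hat m}\sup_{P\in\mathcal P}P^n\big(\hat m\ne\dim(S)\big).$$

Positive constants $c,C$ may change from line to line. They never depend on $n$, on $P$, or on the parameters $\ell,\tau,\varepsilon$ used below. A compact set is called *$m$-regular* if its diameter is at most $C$ and it is the support of a measure $\nu$ with $cr^m\le\nu(B(x,r))\le Cr^m$ at all its points, for $r\le1$. Writing $f''=g$ includes the assertion that $f$ has a locally absolutely continuous derivative.

*Three rules for volume functions*

**Chains.** Suppose that the sets among $U_1,\dots,U_N$ met by any ball of radius $r$ have consecutive indices. Integrating indicators gives
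$$V_{\bigcup U_j}(r)=\sum_jV_{U_j}(r)-\sum_j\mu\big(B(U_j,r)\cap B(U_{j+1},r)\big).\tag{3}$$
See Naiman and Wynn (1992) for more general identities of this kind.

**Adding a coordinate.** The volume function of $U\times\{0\}$ is $\mathcal TV_U$, where
$$\mathcal Tf(r)=2\int_0^rf\big(\sqrt{r^2-z^2}\big)\,dz.$$
As $\mathcal T$ maps $r^j$ to a multiple of $r^{j+1}$, polynomial volume is preserved. If $F$ is $C^1$ and $F(0)=0$, Abel's inversion formula gives $F=\mathcal Tf$ with
$$f(r)=\frac1\pi\int_0^1\frac{F'(rv)}{\sqrt{1-v^2}}\,dv.\tag{4}$$

**Rotation.** Let $U\subset\mathbb R^k$ be symmetric in its last coordinate $t$, with $|t|\le b-1$ on $U$. For $r\le1$, the set $\{(y,z)\in\mathbb R^{k-1}\times\mathbb R^2:(y,\|z\|-b)\in U\}$ has volume function
$$\int_{B(U,r)}2\pi(b+t)\,dy\,dt=2\pi b\,V_U(r).$$
Take $b=2,4,\dots,2^{m-1}$ in turn. A symmetric $1$-regular set $G\subset\mathbb R\times[-1,1]$ then yields an $m$-regular set $G^{(m)}\subset\mathbb R^{m+1}$ with
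$$V_{G^{(m)}}=\kappa_mV_G\quad\text{on }[0,1],\tag{5}$$
where $\kappa_m$ depends only on $m$.

## 3. Two estimators of the dimension

**A volume-based estimator using all radii.** Since $V_S\le3^d$ on $[0,R]$, equivalence of norms gives $\sum_j|\theta_j|\le A=A(d,R)$. The first non-zero coefficient has index $d-\dim(S)$, so $V_S(r)\le Ar^{d-\dim(S)}$ on $[0,R]$. Define
$$\widehat{\dim}=\min\{m\in\{0,\dots,d\}:V_n(r)\le Ar^{d-m}\text{ for all }0<r\le R\}.$$

**A path-based estimator for the plane.** Call $n$ points *aligned* if they have an ordering $x_1,\dots,x_n$ with
$$\sum_{i=1}^{n-1}\|x_{i+1}-x_i\|\le L,\qquad\sum_{i=2}^{n-1}e_i^{1/3}\le Ln^{4/9}.\tag{6}$$
Here $e_i=\|x_i-x_{i-1}\|+\|x_{i+1}-x_i\|-\|x_{i+1}-x_{i-1}\|$, and $L=L(R)$ is given by Lemma 1 below. Put $\widehat{\dim}_{\rm path}=0$ if $\widehat{\dim}=0$. Otherwise let $\widehat{\dim}_{\rm path}$ be $1$ if the sample is aligned and $2$ if it is not.

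## 4. Upper bounds

### 4.1. A bound valid in every dimension

**Theorem 1.** *Let $0<R\le1$, $K\ge1$ and $P\in\mathcal P$.*

*(a) We have $\widehat{\dim}\le\dim(S)$. If $\dim(S)\ge1$ and $n>A/\omega_d$, then $\widehat{\dim}\ge1$ almost surely.*

*(b) If $1\le m<\dim(S)$, then $P^n(\widehat{\dim}\le m)\le(Cn^{-1/m})^n$.*

*Hence $\mathcal R_{n,m}\le(Cn^{-1/m})^n$ and $\mathcal R_n\le(Cn^{-1/(d-1)})^n$.*

*Proof.* (a) The first claim follows from $V_n\le V_S$. If $\dim(S)\ge1$, the observations are almost surely distinct, so $V_n(r)=n\omega_dr^d$ for small $r$.

(b) Let $p_n$ be the probability in question and $r=(2A/(\omega_dn))^{1/m}$, which is at most $R$ for $n\ge n_0$. Suppose that $\widehat{\dim}\le m$. A maximal subset of the sample with mutual distances above $2r$ has at most $V_n(r)/(\omega_dr^d)\le n/2$ points. So at least $n/2$ observations lie within $2r$ of another one.

The inequality $\widehat{\dim}\le m$ persists when an observation is deleted. Conditioning on the remaining observations, we get
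$$\tfrac n2\,p_n\le n\,p_{n-1}\,(n-1)K(2r)^{m+1}.$$
Thus $p_n\le Cn^{-1/m}p_{n-1}$, and $p_n\le C^n(n!)^{-1/m}$. ∎

### 4.2. A better bound in the plane

**Lemma 1.** *Let $S\subset[0,1]^2$ be compact, with $V_S(r)=\theta_1r+\theta_2r^2$ on $[0,R]$. For a suitable $L=L(R)$, any $n$ distinct points of $S$ are aligned.*

*Proof.* *Step 1: components.* For every compact planar set $U$, the function $u\mapsto V_U(\sqrt u)$ is concave (Kneser's property; see Stachó, 1976). Indeed, for finite $U$ it equals $\frac12\sum_{x\in U}\int_0^{2\pi}\min(u,\rho_x(\theta)^2)\,d\theta$, where $\rho_x$ is the radial function of the Voronoi cell of $x$. The general case follows by approximation.

Suppose that $S$ splits into two compact parts at distance $2a$, with $0<a<R$. The overlap of their $r$-neighbourhoods has area zero for $r\le a$, and area of order at least $(r-a)^{3/2}$ as $r\downarrow a$. The second difference of $V_S(\sqrt u)$ at $a^2$, with step $t$, is therefore below a negative multiple of $t^{3/2}$. This contradicts smoothness. Hence any two such parts are at least $2R$ apart, and $S$ has $k\le C$ components.

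*Step 2: an inequality for arcs.* Since $V_S(r)\le Ar$, we have $\mathcal H^1(S)<\infty$. So each component is arcwise connected (Falconer, 1985, Lemma 3.12). Choose one root in each component. Take successively the $n$ given points and then a dense sequence in $S$. Join each point to its root by an arc in $S$, stopped when it first meets what has already been built.

This gives increasing finite forests $F_j$ that converge to $S$, and $F_n$ contains the given points. For a finite union of rectifiable arcs, Minkowski content equals length (Federer, 1969, Th. 3.2.39). Thus $2\mathcal H^1(F_j)\le\theta_1$.

For an arc $I$ of length $|I|$, put $D_I(r)=2r|I|+\pi r^2-V_I(r)$. The neighbourhoods of two intersecting sets overlap in area at least $\pi r^2$. Applied to inscribed polygons, this gives the classical inequality $D_I\ge0$ (compare Hotelling, 1939, and Naiman, 1986).

Now let $I_1,\dots,I_N\subset F_n$ be arcs with finite pairwise intersections. Complete them to a decomposition of $F_j$ into arcs, ordered so that each meets a root or an earlier arc. The same overlap bound gives
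$$V_{F_j}(r)\le k\pi r^2+2r\mathcal H^1(F_j)-\sum_iD_{I_i}(r).$$
Letting $j\to\infty$, we obtain
$$\sum_iD_{I_i}(r)\le(k\pi-\theta_2)r^2\le Cr^2,\qquad r\le R.\tag{7}$$

Let $\delta_I$ be $|I|$ minus the distance between the ends of $I$. The convex hull of $I$ has perimeter at most $2|I|-\delta_I$. It lies in the ellipse with foci at the ends and major axis $|I|$, whose area is at most $\frac\pi4|I|\sqrt{2|I|\delta_I}$. By Steiner's formula,
$$D_I(r)\ge r\delta_I-\mu(\operatorname{conv}I)\ge\tfrac12r\delta_I-|I|^3/r.\tag{8}$$

*Step 3: branching.* Consider three branches of length $s$ leaving a vertex of $F_n$. Two of their ends are within $\sqrt3s$ of each other. These two branches form an arc with $\delta_I\ge s/4$ and $\mu(\operatorname{conv}I)\le\pi s^2$. For $s=r/(8\pi)$, (8) gives $D_I(r)\ge r^2/(64\pi)$.

For small $r$, a vertex of degree $g\ge3$ supplies $\lfloor g/3\rfloor$ such arcs. By (7), the sum of these degrees is bounded. So $F_n$ consists of at most $C$ isolated points and arcs, the arcs meeting only at their ends.

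*Step 4: the ordering.* List the given points arc by arc, in their order along each arc. The first bound in (6) follows. All but $C$ consecutive triples lie on one arc, and the exceptional triples contribute at most $C$ to the second sum.

For any other triple, $e_i\le\delta_{I_i}$, where $I_i$ is the subarc from $x_{i-1}$ to $x_{i+1}$. By (8), $\delta_{I_i}\le2D_{I_i}(r)/r+2|I_i|^3/r^2$. Apply (7) to even and odd $i$ separately. Hölder's inequality then gives
$$\sum_i\delta_{I_i}^{1/3}\le C\big(n^{2/3}r^{1/3}+r^{-2/3}\big).$$
Take $r=Rn^{-2/3}$. ∎

**Theorem 2.** *If $d=2$, $0<R\le1$ and $K\ge1$, then $P^n(\widehat{\dim}_{\rm path}\ne\dim(S))\le(Cn^{-4/3})^n$ for every $P\in\mathcal P$.*

*Proof.* We may assume that $n$ is large. By Theorem 1(a) and Lemma 1, errors have probability zero unless $\dim(S)=2$. In that case $P$ has density at most $CK$. As there are $n!\le n^n$ orderings, it suffices to show that the tuples in $([0,1]^2)^n$ satisfying (6) have volume at most $(Cn^{-7/3})^n$.

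Put $t_i=n\|x_{i+1}-x_i\|$, and let $\varphi_i\in(-\pi,\pi]$ be the turning angle at $x_i$. The indicator of (6) is at most
$$e^{2Ln}\exp\Big(-\sum_it_i-\sum_i(n^{5/3}e_i)^{1/3}\Big).$$
The cosine rule gives $ne_i\ge c\varphi_i^2(t_{i-1}^{-1}+t_i^{-1})^{-1}$. Use polar coordinates for the increments. Integration over $\varphi_i$ produces at most
$$Cn^{-1/3}(t_{i-1}^{-1}+t_i^{-1})^{1/2}\le Cn^{-1/3}(1+t_{i-1}^{-1})^{1/2}(1+t_i^{-1})^{1/2}.$$
Each radial integral is then at most $n^{-2}\int_0^\infty(1+t)e^{-t}\,dt=2n^{-2}$. The volume is thus at most $2\pi e^{2Ln}(Cn^{-1/3})^{n-2}(2n^{-2})^{n-1}$, as required. ∎

## 5. Lower bounds

We will start from a set with $n$ independently movable pieces. Its volume function is not a polynomial, so we correct it by adding other sets far away. For $d\ge3$, a first added set makes the non-polynomial part convex. A closed curve, or a rotated version of it, then cancels that part exactly.

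### 5.1. A curve with prescribed volume function

**Lemma 2.** *Let $R\le1$. Let $w:(0,R]\to[1/2,\infty)$ be integrable, with $w(r)^{-2}-r/(8R)$ nonincreasing. There is a set $G\subset\mathbb R\times[-1,1]$, symmetric about the first axis, such that $V_G''=-w$ on $(0,R)$. It is $1$-regular, with constants depending only on $R$ and an upper bound for $\int_0^Rw$.*

*Proof.* Assume first that $w\in C^1[0,R]$. Define $\beta(\rho)\in(\pi/4,\pi/2)$ by $2\tan\beta-2\beta=w(\rho)$. We have $w'\ge-w^3/(16R)$, $w'=2\beta'\tan^2\beta$ and $w\le2\tan\beta$. Therefore
$$\beta'\ge-\tan\beta/(4R).\tag{9}$$
Put
$$x(\rho)=\int_0^\rho\sec\beta,\qquad o_\rho=(x(\rho),0),\qquad f(p)=\max_{0\le\rho\le R}\big(\rho-\|p-o_\rho\|\big),\qquad G=\{f=0\}.$$

Let $p=(p_1,y)$, with $0<y\le2R$. The derivative of $\rho-\|p-o_\rho\|$ has the sign of $p_1-(x(\rho)-y\cot\beta(\rho))$. By (9), $x-y\cot\beta$ is strictly increasing, so the maximiser is unique. The points with maximiser $\rho\in(0,R)$ form the ray from $o_\rho$ in direction $(-\cos\beta,\sin\beta)$, within this strip. Those with maximiser $0$ or $R$ form sectors of angles $\beta(0)$ and $\pi-\beta(R)$.

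At distance $s$ along any of these rays, $f=\rho-s$. Since $f$ is $1$-Lipschitz, $|f|$ is the distance to $G$ on $\{|y|\le2R\}$. Outside this strip both quantities exceed $R$.

In the coordinates $(\rho,s)$ the Jacobian is $\tan\beta+s\beta'$, which is positive for $s\le2R$. For $|t|\le R$, an integration by parts gives
$$\begin{aligned}\mu\{f\ge t\}&=\int_0^R\big[2(\rho-t)_+\tan\beta+(\rho-t)_+^2\beta'\big]d\rho+\beta(0)(-t)_+^2+(\pi-\beta(R))(R-t)^2\\&=\pi(R-t)^2+\int_0^R(\rho-t)_+\,w(\rho)\,d\rho.\end{aligned}$$
Subtracting the values at $t=-r$ and $t=r$, we get
$$V_G(r)=4\pi Rr+\int_0^R\big(r+\min(r,\rho)\big)w(\rho)\,d\rho,\qquad r\le R.\tag{10}$$
So $V_G''=-w$.

The curve $s=\rho$ has tangent direction $(\sin\beta,\cos\beta)$. Hence $G$ is a closed curve made of a $1$-Lipschitz graph, its mirror image, and at least half of a circle of radius $R$. Also $x(R)\le3R+\int w$. This gives the regularity.

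For general $w$, extend it by a constant beyond $R$. Let $w_j^{-2}(r)$ be the average of $w^{-2}$ over $[r,r+1/j]$ against a smooth kernel. Then $w_j$ satisfies the hypotheses and tends to $w$ almost everywhere. By Jensen's inequality it is dominated by the corresponding average of $w$, so $w_j\to w$ in $L^1$. A subsequence of the curves converges in Hausdorff distance to a curve of the same form, and (10) passes to the limit. ∎

### 5.2. Perforated sheets

For $0<\ell\le1$, put
$$M(r)=r^{-2/3}+\ell^{-1}\min\big\{(r/\ell)^{-2/3},(r/\ell)^{-3/2}\big\}.$$
The function $r^{2/3}M$ is nonincreasing and $r^{3/2}M$ is nondecreasing. Moreover, $M\ge1/\ell$ on $(0,\ell]$, $M\le2r^{-2/3}$ on $[1,\infty)$, and $\int_0^1M\le8$. Given $\Lambda\ge1$, we look for second derivatives $W$ that satisfy, on an interval $(0,R_1]$,
$$W\ge\Lambda M,\qquad\int_0^{R_1}W\le C,\qquad W(r)^{-2}-Cr\ \text{ is nonincreasing}.\tag{11}$$
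In the next two lemmas, $R_1\in(0,1]$ and all other constants depend only on $m$ and $\Lambda$.

**Lemma 3.** *For $m\ge2$ there is an $m$-regular set $Q\subset\mathbb R^{m+1}$ such that $V_Q$ is the sum of a polynomial of degree at most $m+1$ and a function $F$ for which $W=F''$ satisfies (11).*

*Proof.* Let $a(t)$ be the inverse of the decreasing function $a\mapsto\Lambda a^{1-m}M(a)$, and let $a_i=a(i)$ for $i\ge1$. The bound on $M$ for $r\ge1$ gives $a_1\le C$ and $\int_0^1a(t)^{m-1}dt\le C$. Define
$$q(u)=m2^m\sum_i(a_i-u)_+^{m-1},$$
$$q_*(u)=m2^m\int_0^\infty(a(t)-u)_+^{m-1}dt=m(m-1)2^m\Lambda\int_1^\infty(v-1)^{m-2}v^{1-m}M(uv)\,dv.$$
Then $u^{3/2}q_*$ is nondecreasing, and $q_*/(\Lambda M)$ lies between two positive numbers depending only on $m$. Comparison of sums with integrals gives $q_*-C\le q\le q_*$ and $0\le-q'\le-q_*'$, using right derivatives. For $R_1$ small, it follows that
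$$q\ge\tfrac67q_*,\qquad-uq'(u)\le\tfrac74q(u)\qquad\text{on }(0,R_1].\tag{12}$$

Since $\sum_i(2a_i)^m=\int_0^{a_1}q\le C$, cubes of sides $4a_i$ can be packed in a cube $U\subset\mathbb R^m$ whose side lies in $[1,C]$. To do so, round the sides up to powers of two and place the cubes in decreasing order. From each remove the concentric open cube of side $2a_i$. Let $Q$ be what remains of $U$, regarded as a subset of $\mathbb R^{m+1}$.

Reflect each point of a hole in the nearest face of that hole. Up to null sets, this maps the holes injectively into $Q$ and preserves $\mathcal H^m$. For $x\in Q$, it sends points of $B(x,r/3)$ into $B(x,r)$. Hence $Q$ is $m$-regular.

The distance to $Q$, on the holes, has density $q$ under $\mathcal H^m$. Therefore
$$V_Q(r)=V_{U\times\{0\}}(r)-2r\sum_i(2a_i)^m+F(r),\qquad F(r)=2\int_0^r\sqrt{r^2-u^2}\,q(u)\,du.$$
With $p(u)=uq(u)$, we have $p(0+)=0$, $|p'|\le q$ and
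$$F'(r)=2r\int_0^1\frac{q(rv)\,dv}{\sqrt{1-v^2}},\qquad W(r)=2\int_0^1\frac{p'(rv)\,dv}{\sqrt{1-v^2}}.$$
By (12), $p'(rv)\ge-\frac34q(rv)\ge-\frac34v^{-2}q(r)$. Since $\int_0^1p'(rv)\,dv=q(r)$,
$$\frac{W(r)}2\ge q(r)-\frac34q(r)\int_0^1\frac1{v^2}\Big(\frac1{\sqrt{1-v^2}}-1\Big)dv=\frac{q(r)}4.$$
This gives the first condition in (11), after multiplying $\Lambda$ at the outset by a number depending on $m$. Chebyshev's integral inequality gives $0\le F'(r)\le\pi\int_0^rq\le C$, and the second condition follows.

Finally, $q$ is convex. For $u<u'\le R_1$, this gives
$$p'(u')-p'(u)\ge2(u'-u)q'(u)\ge-4(u'-u)q(u)/u.$$
Hence $W(r')-W(r)\ge-4(r'-r)F'(r)/r^2$ for $r<r'$. As $W(r)^3\ge r^{-2}$, we get $W(r')^{-2}-W(r)^{-2}\le C(r'-r)$ for $r<r'\le2r$. This yields the third condition. ∎

### 5.3. One-dimensional sets in space

For $m=1$ the holes become gaps in a segment. The closing of a gap of length $2a$ makes the spatial $V''$ jump down at $r=a$. We offset this with four helical arcs on a cylinder of radius $a$. The tunnel between their neighbourhoods closes all at once at $r=a$, which makes $V''$ jump up.

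Let $\lambda=2^{-1/(2p)}$, with $p$ a large integer, and $\eta=\sqrt{1-\lambda^2}\le1/2$. Choose $0<\varphi_0<\varphi_1<\pi/2$ so that $\sin\varphi_1=\eta$ and $\sin\varphi_0$ is an integer power of $\lambda$ in $[\eta/4,\eta/2]$. For $0<\varepsilon\le\eta/4$, put
$$\Gamma_\varepsilon=\{(\pm\cos\varphi,\pm\sin\varphi,\varphi/\varepsilon):\varphi_0\le\varphi\le\varphi_1\},$$
with all four choices of sign. Let $H_-$ and $H_+$ be the half-lines $z\le\varphi_0/\varepsilon-1$ and $z\ge\varphi_1/\varepsilon+1$ of the vertical axis. Define
$$\Phi_\varepsilon(r)=\tfrac43\pi r^3+V_{\Gamma_\varepsilon}(r)-\sum_\pm\mu\big(B(\Gamma_\varepsilon,r)\cap B(H_\pm,r)\big).$$
Finally, let $\Theta(r)=(1-a^2/r^2)^{-1/2}$, where $a$ is the largest integer power of $\lambda$ strictly below $r$. Note that $\Theta\ge2$ and $\Theta(\lambda r)=\Theta(r)$.

Lemma 5, in Section 7, shows that $\Phi_\varepsilon=\mathcal Tf$ for $r\le\eta/(4\varepsilon^2)$. Here $f(0)=0$, $f'(0)=2\mathcal H^1(\Gamma_\varepsilon)$, and $g_\varepsilon=f''$ satisfies
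$$g_\varepsilon\ge\frac{c_0}\varepsilon\Theta\,\mathbb I_{(1,1/\lambda]}-\frac{C_0}\varepsilon\Big(\frac1\eta\mathbb I_{[\lambda,1/\lambda]}+\mathbb I_{[\eta/4,2\eta]}\Big)-C\Big(\frac\Theta{\sqrt{1+r}}+\varepsilon\Big),\tag{13}$$
$$|g_\varepsilon|\le C\Theta J_\varepsilon,\qquad g_\varepsilon'\ge-\frac{C\Theta^3J_\varepsilon}r,\qquad J_\varepsilon(r)=\frac1{\sqrt{1+r}}+\frac{\mathbb I_{\{r\ge\eta/4\}}}{\varepsilon r^3}+\varepsilon.\tag{14}$$
The constants $c_0\le1$ and $C_0$ are absolute, while $C$ depends on $\lambda$. Derivative bounds of this kind are meant in the sense of distributions, between consecutive powers of $\lambda$.

**Lemma 4.** *There is a $1$-regular set $Q\subset\mathbb R^3$ with $V_Q=\mathcal TF$ on $[0,R_1]$, where $W=F''$ satisfies (11).*

*Proof.* The value of $\lambda$ will be absolute, so we may assume that $\Lambda\ge4/\eta$. For $k\ge0$, put
$$a_k=\lambda^k,\qquad N_k=\lceil\Lambda M(a_k)\rceil,\qquad\varepsilon_k=c_0/(5N_k).$$
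Then $\sum_ka_kN_k\le C$ and $\varepsilon_k\le\frac\eta4a_k^{2/3}$. In particular, (13) and (14) apply to $g_{\varepsilon_k}(r/a_k)$ for all $r\le1$.

*Step 1: the set.* On a line, place $N_k$ intervals of length $4a_k$ end to end, for $k=0,1,\dots$ Remove their open middle halves and let $Q_1$ be the closure of the rest. By (3), each gap of length $2a$ adds $g_*(r/a)$ to the second derivative of the planar volume function. Here
$$g_*(r)=2\pi\ \ (r<1),\qquad g_*(r)=-\psi(1/r)\ \ (r>1),\qquad\psi(v)=4\Big(\frac v{\sqrt{1-v^2}}-\arcsin v\Big).$$
The power series of $\psi$ shows that $v^{-2}\psi(v)$ is increasing. Also
$$\int_0^1v^{-3}\psi(v)\,dv=\Big[\frac{2\arcsin v}{v^2}-\frac{2\sqrt{1-v^2}}v\Big]_0^1=\pi.$$

Along a vertical axis, place sets $I_0,U_0,I_1,U_1,\dots$ in this order. Here $I_k$ is a segment of the axis of length $8\sqrt{a_k}$, and $U_k$ is a vertical translate of $a_k\Gamma_{\varepsilon_k}$. A difference in height of $a_k$ separates $U_k$ from each neighbouring segment. Let $Q_2$ be the closure of the union, and let $Q=Q_1\cup Q_2$, with the two parts at distance $3$.

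Each part meets every plane perpendicular to its axis in at most four points, and its arcs are nearly parallel to that axis. Each jump between consecutive pieces is at most twice as long as the arcs on either side. So $Q$ is $1$-regular.

The pieces of $Q_2$ form a chain for $r\le1$. To see this, let a ball with centre $x$, at distance $s\le2$ from the axis, meet pieces on both sides of $I_k$. Let $o$ be the midpoint of $I_k$. The ball contains a point $y$ of one of these pieces such that the height of $o$ lies between those of $x$ and $y$. If $y$ is at distance $a$ from the axis, its height differs from that of $o$ by at least $2\sqrt a$. Hence
$$\|x-y\|^2\ge\|x-o\|^2+4a-2sa\ge\|x-o\|^2,$$
and the ball meets $I_k$.

A ball meeting pieces on both sides of $U_k$ therefore contains the facing ends of $I_k$ and $I_{k+1}$. One of the four points of $U_k$ at mid-height is no farther from $x$ than the more distant of these ends. So the ball meets $U_k$.

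The midpoint argument also allows us to replace these two segments by half-lines when computing their overlaps with $U_k$. Applying (3) and passing to the limit, we get
$$V_{Q_2}(r)=\tfrac43\pi r^3+\sum_k\big[\pi r^2|I_k|+a_k^3\Phi_{\varepsilon_k}(r/a_k)\big].$$
Thus $V_Q=\mathcal TF$, with
$$W(r)=F''(r)=4\pi+\sum_{j\ge0}\big[N_jg_*(r/a_j)+g_{\varepsilon_j}(r/a_j)\big].$$
To justify the summation, note that the monotonicity properties of $M$ give $\sum_jJ_{\varepsilon_j}(r/a_j)\le CM(r)$ and $\sum_jN_j|g_*(r/a_j)|\le C\Theta M(r)$. Since $\int_0^1\Theta M\le C$, the series converges absolutely in $L^1$. This also proves the second condition in (11).

*Step 2: the lower bound on $W$.* Let $a_k<r<a_{k-1}$ and $t=\log(1/\lambda)\sim\eta^2/2$. The gaps with $j<k$ contribute at least
$$2\pi\Lambda M(r)\sum_{i=1}^k\lambda^{3i/2}.$$
For $j>k$ we have $N_j\le(1+r^{2/3})\Lambda M(r)(r/a_j)^2$. By comparison with the integral of $v^{-3}\psi$, these gaps contribute at least $-(1+r^{2/3})\pi\Lambda M(r)/t$.

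As $\lambda\to1$, we have $2\pi\sum_{i\ge1}\lambda^{3i/2}\sim4\pi/(3t)$. So the gaps with $j\ne k$ contribute at least $\Lambda M(r)/(2\eta^2)$, once $\lambda$ is close to $1$ and then $R_1$ is small.

The gaps with $j=k$ contribute at least $-4N_k\Theta$, and the first term of (13) contributes $5N_k\Theta$. Their sum is at least $\Lambda M\Theta$.

Now consider the middle term of (13). Its first indicator involves at most three indices $j$. Its second involves $O(\eta^{-2})$ indices, for each of which $N_j=O(\eta^{2/3}\Lambda M(r))$. The total is $O(\eta^{-4/3}\Lambda M(r))$, with absolute constants. Fix $\lambda$ so that this is smaller than $\Lambda M(r)/(2\eta^2)$.

The last terms of (13) have total size at most $C\Theta\log(2/r)$. For $R_1$ small, we conclude that $W\ge\Lambda M\Theta/2\ge\Lambda M$.

*Step 3: the third condition.* Between consecutive $a_k$, the gap terms are nondecreasing. So (14) gives $W'\ge-C\Theta^3M/r\ge-C(M\Theta)^3$. Since $W\ge M\Theta/2$, the function $W^{-2}-Cr$ is nonincreasing on each such interval; we take its left-continuous version. Finally, $W^{-2}\to0$ as $r\downarrow a_k$, so the jumps of $W^{-2}$ at the points $a_k$ are downward. ∎

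### 5.4. The minimax lower bound

**Theorem 3.** *For each $d\ge2$ there are $R_0,K_0,c>0$ with the following property. If $R\le R_0$, $K\ge K_0$ and $1\le m<d$, then $\mathcal R_n\ge\mathcal R_{n,m}\ge(c\,\xi_{n,m})^n$ for all $n\ge1$.*

*Proof.* In each of three cases we build $m$-regular sets $Z_\tau\subset\mathbb R^{m+1}$, indexed by $\tau\in[0,1]^n$, and complete them to sets $S_\tau$ with polynomial volume. All parts of $S_\tau$ are placed in a bounded region of the positive orthant, at mutual distances above $2$. Their volume functions then add on $[0,1]$.

*(a) The case $d=2$.* Let $\ell=1/n$ and $h=n^{-4/3}/16$. Let $Z_\tau$ be the zigzag that passes alternately through the points $(i\ell,0)$, $0\le i\le n$, and $((i-\frac34+\frac12\tau_i)\ell,h)$, $1\le i\le n$. Each of its $2n$ segments separates the strip $\mathbb R\times[0,h]$, and a disc meets this strip in a convex set. So the segments form a chain.

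The neighbourhoods of two consecutive segments intersect in a convex set. Let $O_j(r)$ be its area, so that $O_j'(r)$ is its perimeter. The set at radius $(r+r')/2$ contains the Minkowski average of those at $r$ and $r'$. Hence $O_j'$ is concave. Also $O_j'(r)\ge2\pi r$ for all $r$.

For small $r$, $O_j(r)=(\pi+\tan(\alpha/2)-\alpha/2)r^2$, where $\alpha\le8h/\ell$ is the turning angle. Thus $O_j''-2\pi$ is nonincreasing, with values in $[0,\alpha^3]\subset[0,1/(8n)]$. By (3), $V_{Z_\tau}''=2\pi-E$, where $E$ is nonincreasing and $0\le E\le1/4$.

Apply Lemma 2 on $(0,1]$ with $w=1-E$. The volume function of $S_\tau=Z_\tau\cup G$ has constant second derivative there.

*(b) The case $m\ge2$.* Let $\ell=1/\lceil n^{1/m}\rceil$. Divide the slab $[0,4]\times[0,1]^{m-1}\times[0,\ell]$ into $\ell^{-m}$ translates of $[0,4\ell]\times[0,\ell]^m$. Split the $i$th cell by a wall perpendicular to the first axis, at relative position $(1+2\tau_i)\ell$, taking $\tau_i=0$ for $i>n$. Let $Z_\tau$ be the union of the boundaries of the resulting boxes. Then $V_{Z_\tau}$ is the Steiner polynomial of the slab minus
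$$Y(r)=2\ell\big[(1-2r/\ell)_+^m+(1-2r/\ell)_+^{m+1}\big].$$
The function $Y''$ is nonincreasing, and $0\le Y''\le C\ell^{-1}\mathbb I_{(0,\ell]}$.

Take $Q$ from Lemma 3, with $\Lambda$ so large that $Y''\le W/2$. For $0\le y\le W/2$, the derivative of $(W-y)^{-2}$ with respect to $W^{-2}$ lies in $[1,8]$. Since $Y''$ is nonincreasing, so is $(W-Y'')^{-2}-8Cr$, by (11). Also $W-Y''\ge r^{-2/3}/2$.

Hence $w=(W-Y'')/\kappa_m$ satisfies the hypotheses of Lemma 2 on $(0,R_2]$, for a small $R_2$ depending only on $m$. By (5), $S_\tau=Z_\tau\cup Q\cup G^{(m)}$ has polynomial volume on $[0,R_2]$.

*(c) The case $m=1$, $d\ge3$.* Let $Z_\tau$ consist of the zigzag in (a), now with $h=\ell=1/n$, and the boundary of $[0,1]\times[0,\ell]$. It has $2n+1$ triangular holes, with areas $s_j\le\ell^2$ and inradii $\rho_j\in[c\ell,\ell/2]$. Its planar volume function is a Steiner polynomial minus $Y(r)=\sum_js_j(1-r/\rho_j)_+^2$. So $Y''$ has the same properties as in (b).

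Take $Q$ from Lemma 4 and $G$ from Lemma 2, with $w=W-Y''$. The volume function of $S_\tau=Z_\tau\cup Q\cup G$ in $\mathbb R^3$ is the image under $\mathcal T$ of a polynomial of degree at most two, on an interval $[0,R_2]$.

*(d) The testing argument.* Embed $S_\tau$ in $\mathbb R^d$ and shrink it by a fixed factor into $[0,1]^d$. Let $P_\tau$ be the normalised sum of the regular measures on its parts, using $\mathcal H^m$ on $Z_\tau$. Let $P_*$ be uniform on $[0,1]^{m+1}\times\{0\}^{d-m-1}$. For suitable $R_0$ and $K_0$, all these distributions belong to $\mathcal P$. Their supports have dimensions $m$ and $m+1$, respectively.

As $\tau_i$ varies, the $i$th wall, or the $i$th rising segment, sweeps out a set $T_i$ in the support of $P_*$. The $T_i$ are disjoint and have a common $(m+1)$-volume $v$, with $c\,\xi_{n,m}\le nv\le1$.

Let $\nu_{i,\tau_i}$ be the uniform distribution on the wall. For a segment, let it have density proportional to the distance from the lower end. In both cases $\int_0^1\nu_{i,t}\,dt$ is uniform on $T_i$, and $P_\tau\ge\frac cn\sum_i\nu_{i,\tau_i}$, with $c\le1$.

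Let $\Omega$ be the event that each $T_i$ contains exactly one observation. On $\Omega$,
$$\int P_\tau^n\,d\tau\ge\Big(\frac c{nv}\Big)^nP_*^n\ge c^nP_*^n.$$
For any test, the error probabilities under this mixture and under $P_*^n$ therefore add up to at least
$$c^nP_*^n(\Omega)=c^nn!\,v^n\ge(c\,nv/e)^n.$$
This proves the bound for $\mathcal R_{n,m}$. Every estimator induces a test, so $\mathcal R_n\ge\mathcal R_{n,m}$. ∎

**Remark 1.** Case (c) provides a $1$-regular subset of $\mathbb R^3$ with polynomial volume near zero and infinitely many components. By Step 1 of Lemma 1, no planar set has these properties.

## 6. Conclusions

Theorems 1–3 establish (2). Under polynomial volume and condition (1), eventual exact recovery of the dimension can be strengthened to a uniform superexponential error bound. For $R$ small and $K$ large, no procedure improves that bound by more than an exponential factor. When $d\ge3$, the empirical volume function suffices to attain it. In the plane, it is attained by also controlling the turning of a path through the sample.

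The upper bounds use only the right-hand inequality in (1), but they require a known value of $R$ and noiseless data. We have not determined the best constants in (2), nor the error for separating two dimensions that differ by more than one.

## 7. An auxiliary result on four helical arcs

We keep the notation of Section 5.3.

**Lemma 5.** *Let $0<\varepsilon\le\eta/4$. For $r\le\eta/(4\varepsilon^2)$ we have $\Phi_\varepsilon=\mathcal Tf$, where $f(0)=0$, $f'(0)=2\mathcal H^1(\Gamma_\varepsilon)$, and $g_\varepsilon=f''$ satisfies (13) and (14).*

*Proof.* We split $\Phi_\varepsilon$ into terms of the form $\mathcal Tf$, and call $f''$ the *profile* of the term. A profile $g$ is *tame with limit $l$* if
$$|g-l|\le C\Theta(1+r)^{-1/2},\qquad g'\ge-C\Theta^3r^{-1}(1+r)^{-1/2}.$$
Put $\chi(\omega)=\omega+\cot\omega$, which decreases on $(0,\pi/2]$. If $b$ is a fixed power of $\lambda$, then $\pm\chi(\arccos(b/r))\mathbb I_{\{r>b\}}$ is tame with limit $\pm\pi/2$.

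Let $\gamma$ be the arc of $\Gamma_\varepsilon$ in $O_+=\{x\ge0,y\ge0\}$, and let $O_-=\{x<0,y<0\}$. On $O_+$, the distance to $\Gamma_\varepsilon$ is attained on $\gamma$. Each volume involving $\Gamma_\varepsilon$ is thus four times a volume in $O_+$, to which we apply
$$\mathbb I_{O_+}=1-\mathbb I_{\{x<0\}}-\mathbb I_{\{y<0\}}+\mathbb I_{O_-}.\tag{15}$$

The curvature of $\gamma$ is $\kappa=\varepsilon^2/(1+\varepsilon^2)$, and its length satisfies $\eta/(2\varepsilon)\le|\gamma|\le2\eta/\varepsilon$. Since $\kappa(r+|\gamma|)<1$, the squared distance from a point of $B(\gamma,r)$ is strictly convex along $\gamma$. So $B(\gamma,r)$ is partitioned into normal discs and two half-balls. Its volume is $\pi r^2|\gamma|+\frac43\pi r^3$, with profile $2\pi$. All the terms below vanish near $r=0$, which gives $f(0)$ and $f'(0)$.

*Step 1: the half-spaces.* Let $b(s)$ be the coordinate $x$, or $y$, along $\gamma$. Orient the arclength $s$ so that $b$ increases from $b_0$ to $b_1$, and write $b'=\sin\iota$. In both cases $b_0$ is a power of $\lambda$.

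On a normal disc, this coordinate equals $b+v_1\cos\iota$, in suitable orthonormal coordinates $(v_1,v_2)$. The Jacobian is $1-\iota'v_1$ plus a term odd in $v_2$. The part of each half-ball lying in the half-space also depends only on $b$ and $\iota$. We may therefore replace $\gamma$ by a planar arc with the same $b(s)$, whose curvature is at most $\kappa$. The required volume is $\mathcal TA_\gamma$, where $A_\gamma(r)$ is the area of the planar neighbourhood on the negative side of the axis.

This area vanishes for $r\le b_0$. For $r>b_0$, put $\omega_0=\arccos(b_0/r)$. Since $b/\cos\iota$ is increasing, the boundary of the neighbourhood has a single arc on the negative side, of length
$$A_\gamma'(r)=s+r(\omega_0+\omega),\qquad b(s)=r\cos\omega.$$
As $r$ grows there are three phases. First $s=0$; then $s$ increases, with $\omega=\iota(s)$; finally $s=|\gamma|$. In each phase $s'+r\omega'=\cot\omega$. Hence
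$$A_\gamma''=\chi(\omega_0)+\chi(\omega).$$

The function $\chi(\omega(r))$ is continuous, and it decreases in the first and third phases. The second phase lies in $[b_0,b_1/\lambda]$. There $\sqrt{1+\varepsilon^2}\,\sin\iota$ equals $\varepsilon\sin\varphi$ for the coordinate $x$, and $\varepsilon\cos\varphi$ for $y$. So $\chi(\omega)$ is at most an absolute constant times $1/(\varepsilon\eta)$ or $1/\varepsilon$, respectively. Its derivative in $r$ is at most $C/\varepsilon$ in absolute value, because $dr/db\ge1/2$.

The bound on $\chi(\omega)$ persists up to $b_1/\lambda$. Beyond that point, $0\le\chi(\omega)-\pi/2\le C/r$. The two profiles $-4(A_\gamma''-\pi)$ thus satisfy (14), and are bounded below by the last two terms of (13).

*Step 2: the opposite quadrant.* Let $p\in\gamma$, and let $o$ be the point of the axis at the same height. A ray from $o$ into $O_-$, with direction $e$, has $t=\langle e,o-p\rangle\ge0$. It misses $B(p,r)$ for $r<1$. For $r>1$ it meets this ball in length
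$$y_t=\sqrt{t^2+u}-t,\qquad u=r^2-1.$$
Extend $y_t$ by zero to $r\le1$. Formula (4) gives $y_t^2/2=\mathcal Tf_2$ and $y_t^3/3=\mathcal Tf_3$, where for $r>1$
$$f_2'=\frac{r\sqrt u}{\pi(t^2+u)},\qquad f_3''=\frac1\pi\Big(\arctan\frac{\sqrt u}t-\frac{t\sqrt u}{t^2+u}+\frac{2r^2t\sqrt u}{(t^2+u)^2}\Big).\tag{16}$$

Integrate $f_3''$ over $t\in[0,1]$ against a measure with bounded density, or against a measure of bounded mass on $[c,1]$. The last fraction contributes at most $C/\sqrt u$, and differentiating it in $r$ costs a factor of at most $Cr/u$. The derivative of the first two terms together is $1/r$ times that fraction. The result is therefore tame, as is its negative, and its limit is half the total mass.

The normal plane at $p$ contains $o$. So each half-ball meets $O_-$ along such rays, over a solid angle $\pi/2+O(\varepsilon)$. Under spherical measure, $t$ has bounded density. Together, the half-balls give a tame profile with limit $\pi/2+O(\varepsilon)$.

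The normal plane meets $O_-$ in a wedge with apex $o$. Its sides make angles $\vartheta_1,\vartheta_2$ with $o-p$, where
$$\tan\vartheta_1=\sqrt{1+\varepsilon^2}\,\tan\varphi,\qquad\tan\vartheta_2=\sqrt{1+\varepsilon^2}\,\cot\varphi.$$
With $t=\cos\vartheta\ge c$, the normal discs contribute
$$\int_\gamma\int_{-\vartheta_1}^{\vartheta_2}\Big[(1-\kappa)\frac{y_t^2}2-\kappa t\frac{y_t^3}3\Big]d\vartheta\,ds.$$
Since $\kappa|\gamma|=O(\varepsilon)$, the second term has a tame profile with limit $O(\varepsilon)$. Put $\sigma=\sqrt{1-r^{-2}}$. By (16), the profile of the first term, for $r>1$, is
$$\frac{1-\kappa}\pi\frac d{dr}\int_\gamma\sum_i\arctan(\sigma\tan\vartheta_i)\,ds=\frac{1-\kappa}{\pi r^3\sigma}\int_\gamma\sum_i\frac{\tan\vartheta_i}{1+\sigma^2\tan^2\vartheta_i}\,ds.$$
This is nonnegative and satisfies (14). On $(1,1/\lambda]$ we have $\sigma=1/\Theta\le\eta$, while $1/(2\eta)\le\tan\vartheta_2\le5/\eta$. There the profile is at least $c_0\Theta/\varepsilon$, which gives the first term of (13).

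*Step 3: the half-lines.* Change coordinates so that the half-line $H$ starts upwards from $e_3=(0,0,1)$, and $\gamma$ ends at $p=(\cos\varphi,\sin\varphi,0)$. Consider a point of $O_+\cap B(\gamma,r)\cap B(H,r)$, at height $z$ and at distance $s\le r$ from the axis. Its squared distance to $p$ is $s^2-2sh+1+z^2$, where $h\ge\eta/4$ is the cosine of the horizontal angle between it and $p$.

If $p$ is not its nearest point on $\gamma$, then $z<\varepsilon s$. For $z\le1$ we then have $z\le sh$. For $z>1$ we have $1+z^2\le2\varepsilon^2s^2\le2sh$. Either way, the point is at least as close to $p$ as to $H$. So $\gamma$ can be replaced by $p$, and the overlap with $H$ equals
$$4\mu(U\cap O_+)+\Delta(r),\qquad U=B(p,r)\cap B(e_3,r),$$
where $\Delta$ accounts for the points outside $B(e_3,r)$. Neither term depends on $\varepsilon$.

Apply (15) to $U$.

- The profile of $\mu(U)$ is $4\chi(\arccos(\lambda^{p_*}/r))\mathbb I_{\{r>\lambda^{p_*}\}}$, where $p_*$ is the integer with $\lambda^{p_*}=1/\sqrt2$.
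- The part of $U$ in either half-space is half the intersection of three balls, centred at $e_3$, at $p$ and at a mirror image of $p$. The centres form an acute triangle, with half-sides $b_i$. The corresponding intersection of discs is empty up to the circumradius. Afterwards its perimeter is $r(2\sum_i\omega_i-\pi)$, with $\omega_i=\arccos(b_i/r)$. So its profile jumps *up* at the circumradius and then equals $2\sum_i\chi(\omega_i)-\pi$. It is tame with limit $2\pi$, and it enters $\Phi_\varepsilon$ with a positive sign.
- The volume $\mu(U\cap O_-)$ is the integral of $y_t^3/3$ over the directions $e$ of $O_-$, with $t=\max(-\langle e,p\rangle,-\langle e,e_3\rangle)$. Step 2 applies, with limit $\pi/2$.

Thus $-4\mu(U\cap O_+)$ has a tame profile with limit $-2\pi$.

For $\Delta$, use cylindrical coordinates and put $v=\sqrt{r^2-s^2}$. This gives $\Delta(r)=4\int_{-\varphi}^{\pi/2-\varphi}D(\cos\theta,r)\,d\theta$. Here $D(h,r)=0$ for $rh\le1$, and otherwise
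$$D(h,r)=\int_0^{v_*}\Big(\sqrt{v^2+2h\sqrt{r^2-v^2}-1}-1-v\Big)v\,dv,\qquad h\sqrt{r^2-v_*^2}=1+v_*.$$
The function $D$ is analytic up to the curve $rh=1$, where it vanishes to third order. Hence $\Delta\in C^3$, with $\Delta'''$ absolutely continuous, and $|\Delta''''(r)|\le C(r-1)^{-1/2}$ on bounded subsets of $r>1$. The singular factor comes from the limits of integration $\pm\arccos(1/r)$.

For large $r$, put $\rho^2=r^2+h^2-1$ and $\zeta=\sqrt{\rho^2-(s-h)^2}$. Then
$$D=\Big[-\frac{\zeta^3}3+\frac h2\Big((s-h)\zeta-\rho^2\arcsin\frac\zeta\rho\Big)\Big]_{s=(1+v_*)/h}^{s=r}-\frac{v_*^2}2-\frac{v_*^3}3.$$
At the two limits, $\zeta$ equals $1+v_*$ and $\sqrt{2rh-1}$. Moreover, $v_*/r$ is analytic in $(h,1/r)$ and tends to $h/\sqrt{1+h^2}$. So $r^{-3}D$ is analytic in $(h,r^{-1/2})$ and vanishes at $r=\infty$.

It follows that $\Delta'''=O(r^{-1/2})$ and $\Delta''''=O(r^{-3/2})$. By differentiating (4), the profile of $\Delta$ is $O((1+r)^{-1/2})$ and its derivative is $O((1+r)^{-3/2})$. So the profile of $-\Delta$ is tame with limit $0$.

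Finally, the constants and limits found above add up to
$$2\pi+4\big(2\pi-\pi-\pi+\pi/2+O(\varepsilon)\big)-2\cdot2\pi=O(\varepsilon).$$
This proves (13) and (14). ∎
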